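\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\poly}{\mathrm{poly}}
\allowdisplaybreaks

\title{Stochastic Shortest Path Problem with Failure Probability\\ in Square-Root Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We minimize the expected cost of the successful episodes of a finite Markov decision process, subject to a bound on the failure probability.
Otsubo (2024) approached this problem by a double limit with no rate of convergence.
We replace the limit by an algorithm and determine the price of accuracy.
The algorithm returns a finite-memory policy that meets the bound exactly and is within a factor $1+\delta$ of every feasible policy of horizon $H$.
It runs in time $\min\{\sqrt{H/\delta},1/\delta\}$, up to factors polynomial in the input length and $\log(1/\delta)$.
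The exponent $1/2$ cannot be lowered, even for estimating the optimal value of an acyclic model, unless satisfiability of general Boolean circuits can be decided exponentially faster than by exhaustive search.
For algorithms that write down a finite-memory policy as a table, the bound is unconditionally optimal in both $H$ and $\delta$.
\end{abstract}

\section{Introduction}
In a stochastic shortest path problem (SSP), a Markov decision process (MDP) is steered to a terminal state at minimum expected cost (\cite{BT}).
In the presence of dead-ends, every policy may miss the terminal state with positive probability, and another criterion is needed.
\cite{KMW} and \cite{TK} first maximize the success probability and then minimize the expected cost conditioned on success.
\cite{TTT} also charge failed episodes, which leads to a linear program.

\cite{O} admits every policy whose failure probability is at most $\epsilon$.
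For the conditional cost, the main result is Theorem~9 of that paper.
It uses a discount factor $\gamma$ and one state for each attainable total cost below a cutoff $M$.
Under two assumptions on the costs, it proves convergence as $\gamma\uparrow1$ and then $M\to\infty$.
It gives no rate, and the number of attainable totals can be exponential.
The closest algorithmic results have no failure constraint.
\cite{BKKW} maximize the conditional expectation in exponential time and prove PSPACE-hardness.
\cite{PB} approximate it for integer weights, in time exponential in the model size.
For a finite horizon, \cite{S} minimize the cost of safe trajectories under a chance constraint by gridding the total cost.

In this paper, we solve the constrained conditional problem to relative accuracy $\delta$, with the constraint met exactly, for every finite model with non-negative rational costs.
Up to polynomial factors in the input length and $\log(1/\delta)$, the time is
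\[
\min\bigl\{\sqrt{H/\delta},\ 1/\delta\bigr\}.
\]
Here, $H\le\infty$ bounds the length of the successful episodes of the competing policy, in the sense of an exponential moment.
For polynomial $H$, the exponent of $1/\delta$ is thus $1/2$.
We show by a reduction from circuit satisfiability that this exponent is the right one.
We do not use the strong exponential time hypothesis, since subexponential algorithms for $k$-SAT have been announced (see \cite{MIT}).

Several ideas come from earlier work.
The parametrized value function and its saturation appear in \cite{BKKW} and \cite{PB}.
A convex function can be approximated with $O(\delta^{-1/2})$ pieces (\cite{R}), and stagewise approximation of convex value functions is used by \cite{HN}.
Reading interpolation as random rounding is classical (\cite{KD}).
\cite{CKSW} store a point of a Pareto set in a randomly updated memory.
The main new step in the algorithm is an update rule that preserves the promised success probability and charges its error only to decreases of a memory index.
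In the lower bounds, encoding bits in the total cost follows \cite{MT} and \cite{BKKW}, and viewing a verifier as an MDP follows \cite{Co}.
\cite{AHVW} base lower bounds on satisfiability beyond CNF formulas, and \cite{BOS} survey lower bounds for estimation with finite memory.

Section~\ref{s2} states the problem.
Section~\ref{s3} builds the algorithm and ends with the main result, Theorem~\ref{main}.
Section~\ref{s4} gives the matching lower bounds, and Section~\ref{s5} concludes.
The proofs are in Appendixes~\ref{aA} to~\ref{aD}.

\section{Constrained SSP Problem\label{s2}}
\subsection{Model}
The state set is $\mathcal X=\{0,\dots,N_X\}$, and the action and disturbance sets are finite.
When action $u$ is taken in state $x$, disturbance $w$ has probability $p(w|x,u)$.
It leads to the state $f(x,u,w)$ at cost $g(x,u,w)\ge0$.
The terminal state $0$ is absorbing and free of cost.
We write $r_t$ for the total cost of the first $t$ steps and $\tau\le\infty$ for the time at which $0$ is reached.

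An instance consists of the model, an initial state $x_0\ne0$ and a threshold $\epsilon\in[0,1)$.
All numbers are rational and written in binary, and $L$ is the length of the instance.
The algorithm first scales the costs to integers.
Let $p_{\min}$ be the least positive probability in the model.
We write $\poly$ for any polynomial in $L$ and $\log(1/\delta)$.
Time means bit operations on a random-access machine.

\subsection{Policy}
A policy may use the whole history and private randomness.
A \emph{controller} is a policy with finitely many memory values and an initial distribution on them.
At each step, it draws an action together with a map from disturbances to new memory values.
The distribution of this pair depends only on the current state and memory.
The controllers that we construct observe only the next state and the one stage cost.

A policy that can succeed has \emph{horizon at most $H$} if
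\[
E\bigl[2^{\tau/H}\,\big|\,\tau<\infty\bigr]\le2 .
\]
The value $H=\infty$ imposes no restriction.
The condition holds if successful episodes take at most $H$ steps, and it also allows geometric tails.
Failed episodes may be infinite.
We call a model \emph{acyclic} if its only cycles are loops at absorbing states.
In such a model, $H=N_X$ covers all policies.

\subsection{Objective Function and Constraint}
Let $q=1-\epsilon$, and define
\[
P(\pi)=\Pr(\tau<\infty),\qquad C(\pi)=E[r_\tau;\tau<\infty],\qquad J(\pi)=C(\pi)/P(\pi).
\]
The function $J$ is the objective $J_{\mathrm{S^3P}}$ of \cite{O}.
We do not treat the second objective of that paper, which is the criterion of \cite{TTT}.
A policy is \emph{feasible} if $P(\pi)\ge q$.
Let $J^*_H$ be the infimum of $J$ over feasible policies of horizon at most $H$, and let $J^*=J^*_\infty$.

\subsection{Extreme Policies and Simple Cases\label{s24}}
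We use two known facts.
\begin{itemize}
\item[(K1)] There are deterministic stationary policies $\pi^-$ and $\pi^+$ that, from every state, minimize and maximize $P$ respectively, and minimize $C$ subject to this.
They and their values $(P,C)=(p_x^\pm,c_x^\pm)$ from each state $x$ are computable in polynomial time.
This is Proposition~9 of \cite{PB}, applied to the weights $-g$ after inserting a state for each $(x,u,w)$.
\item[(K2)] Suppose that a finite MDP pays a rational amount on absorption, depending on the absorbing state, and pays $0$ otherwise.
Then a deterministic stationary policy is optimal, and it and its value are computable in polynomial time.
This is a special case of the average reward problem (\cite{Pu}, Chapter~9).
\end{itemize}

If $q>p^+_{x_0}$, no policy is feasible.
If $q=p^+_{x_0}$, then $\pi^+$ is optimal.
To detect a zero optimum, add to the state a bit that records whether $r_t>0$.
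Let $Z(\pi)=\Pr(\tau<\infty,\ r_\tau>0)\le C(\pi)$.
Under a deterministic stationary policy of this model, $Z$ is $0$ or at least $z_0=p_{\min}^{2N_X}$.
Maximize $P-Z/z_0$ by (K2), and let $v$ be the maximum.
If $v\ge q$, the maximizer is feasible with $Z=0$, so it is optimal.
Otherwise, every feasible policy has $C\ge z_0(q-v)$.

From now on we exclude these simple cases.
We can then compute a power of two $\Gamma\le2^{\poly}$ such that
\[
g\le\Gamma,\qquad N_Xp_{\min}^{-N_X}\le\Gamma,\qquad c_x^\pm\le\Gamma p_x^\pm,
\]
and such that each of the following is at least $1/\Gamma$: the numbers $q$ and $p^+_{x_0}-q$, the cost $C(\pi)$ of every feasible $\pi$, and every nonzero difference $\sum_wp(w|x,u)p^-_{f(x,u,w)}-p_x^-$.

\section{Solution to the Constrained Problem\label{s3}}
\subsection{MDP with a Clock}
We may assume that $\delta\le1$ is a power of two.
If $H>1/\delta$, we replace $H$ by $\infty$, which only strengthens the guarantee.
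Set
\[
\xi=\frac{\delta}{64\Gamma^3},\qquad \Theta=\frac{2\Gamma}{\xi},\qquad B=\log_2\frac{4\Theta}{\xi},\qquad
\lambda=\begin{cases}1/(2H)&(H<\infty)\\ \xi^2/(8\Theta^2\Gamma^2)&(H=\infty)\end{cases},\qquad \Lambda=\frac B\lambda .
\]
We add a clock $i$ that starts at $0$ and advances independently with probability $\lambda$ at each step.
A pair $s=(x,i)$ is a \emph{leaf} if $x=0$ or $i=B$.
Let $S$ be the set of the other pairs, and let $s_0=(x_0,0)$.
Then $|S|\le\poly$.
Under any policy and from any pair, the time $\hat\tau$ to reach a leaf has mean at most $\Lambda$.
Repeated use of Markov's inequality gives
\begin{equation}
\Pr(\hat\tau>2n\Lambda)\le2^{-n}\quad(n=0,1,\dots),\qquad E\hat\tau^2\le48\Lambda^2.\label{tail}
\end{equation}

\subsection{Derivation of the Value Function}
We work with the payoff $\theta P-C$, where $\theta$ is a prize for success.
Paying a cost $g$ amounts to lowering the prize by $g$.
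The payoff of $\pi^-$ from $x$ is $\ell_x(\theta)=\theta p_x^--c_x^-$.
For $s\in S$, define
\[
(Q_uU)(s,\theta)=E[U(s',\theta-g)\mid s,u],\qquad TU=\max_uQ_uU .
\]

A \emph{grid} is a sequence $-\Theta=\theta_0<\dots<\theta_k\le\Theta$ that contains $0$ or ends below $0$.
Piece $0$ is $(-\infty,\theta_0]$.
Piece $j\ge1$ is $(\theta_{j-1},\theta_j]$ and has length $h_j$.
A function $U(s,\theta)$, defined for $\theta\le\theta_k$, is \emph{admissible} if it is continuous, is affine on each piece, and equals $\ell_x$ at the leaves and on piece $0$.
We write
\[
U(s,\theta)=\theta\beta_{s,j}-c_{s,j}\quad\text{on piece }j .
\]
A \emph{grid solution} is an admissible $U$ with $U=TU$ on $S\times\{\theta_1,\dots,\theta_k\}$.
Theorem~\ref{t1} shows that it is convex, is stable, and nearly dominates every competing policy.

\begin{thm}\label{t1}
Every grid has a unique grid solution $U$, with the following properties.
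\begin{itemize}
\item[(a)] $U(s,\cdot)$ is convex, $0\le\beta_{s,j}\le1$, $0\le c_{s,j}\le2\Theta$, and $U\ge TU$.
\item[(b)] If $U'$ is admissible and $|U'-TU'|\le\omega$ at the grid points, then $|U'-U|\le\Lambda\omega$.
\item[(c)] Let $\theta_k=\Theta$, and let $\pi$ have horizon at most $H$ and $C(\pi)\le\Gamma$.
Then $U(s_0,\theta)\ge\theta P(\pi)-C(\pi)-2\xi$ for $|\theta|\le\Theta$.
\end{itemize}
\end{thm}

The values at $\theta_j$ do not depend on later grid points.
We can therefore build the grid from left to right, and adapt each step to the change in slope.
Theorem~\ref{t2} shows that a tolerance $\kappa$ needs only about $\kappa^{-1/2}$ steps.

\begin{thm}\label{t2}
Let $\kappa\in[2^{-\poly},1)$ be a power of two.
In time $\kappa^{-1/2}\poly$, we can compute a grid with $\theta_k=\Theta$, $k\le\kappa^{-1/2}\poly$ and $h_j\ge2^{-\poly}$, whose solution satisfies
\begin{equation}
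h_j(\beta_{s,j}-\beta_{s,j-1})\le\kappa\bigl(\xi+\min\{c_{s,j-1},c_{s,j}\}\bigr)\qquad(s\in S,\ 1\le j\le k).\label{tol}
\end{equation}
In the same time, we obtain all $\beta_{s,j}$ and $c_{s,j}$ to any prescribed accuracy $2^{-\poly}$.
\end{thm}

For finite $H$, let $D=4\Lambda\lceil\log_2(14\Gamma\Lambda/\xi)\rceil$.
For $H=\infty$, let $D$ be the bound on $k$ in Theorem~\ref{t2}.
We take the largest power of two $\kappa<1$ with $\kappa D\le\delta/8$.
Then
\begin{equation}
1/\kappa\le(H/\delta)\,\poly\quad(H<\infty),\qquad 1/\kappa\le\delta^{-2}\poly\quad(H=\infty).\label{kap}
\end{equation}

\subsection{Derivation of the Controller}
The controller stores the clock and the index $j$ of a piece.
We regard $(\beta_{s,j},c_{s,j})$ as its promise for the remaining values of $(P,C)$.
Let $u_{s,0}$ be the action of $\pi^-$.
For $j\ge1$, let $u_{s,j}$ maximize the computed value of $(Q_uU)(s,\theta_j)$.
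Given probabilities $\mu_{s,j}$ with $\mu_{s,0}=0$, the controller acts as follows at $s\in S$.
\begin{enumerate}
\item With probability $\mu_{s,j}$, set $l=j-1$. We call this a \emph{left move}. Otherwise, set $l=j$.
\item Play $u_{s,l}$ and observe the cost $g$.
\item Replace $j$ by the index of the piece that contains $\theta_l-g$.
\end{enumerate}
From a leaf onward, it follows $\pi^-$.
We choose $\mu_{s,j}$ so that the promised success probability is preserved on average.
Each left move then costs a factor of about $1+\kappa$.
There is at most one left move per step, and there are at most $k$ in total.
Theorem~\ref{t3} shows that the promise is therefore nearly kept.

\begin{thm}\label{t3}
In time $k\,\poly$, we can compute probabilities $\mu_{s,j}$ such that the controller $\pi_j$ with initial index $j$ satisfies
\[
P(\pi_j)\ge\beta_{s_0,j}-\xi,\qquad C(\pi_j)\le(1+\delta/4)\,c_{s_0,j}+4\xi\qquad(0\le j\le k).
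\]
\end{thm}

\subsection{Approximate Solution}
The final policy mixes two adjacent controllers $\pi_j$ and $\pi_{j+1}$, and gives a very small weight to $\pi^+$.
Theorem~\ref{main} is the resulting guarantee.

\begin{thm}\label{main}
There is a deterministic algorithm that takes an instance, $\delta\in(0,1]$ and $H\in\{1,2,\dots,\infty\}$.
It either reports correctly that no policy is feasible, or outputs a feasible controller $\hat\pi$ and a number $\hat J$ such that
\[
J(\hat\pi)\le\hat J\le(1+\delta)J^*_H .
\]
Its running time is at most $\min\{\sqrt{H/\delta},\,1/\delta\}\cdot\poly$.
\end{thm}

The objective and the constraint here are the undiscounted ones.
Cycles of zero cost are allowed, and the constraint need not be strictly feasible.

\section{Lower Bounds\label{s4}}
In this section, $\epsilon$ is any fixed rational number in $(0,1)$.

\subsection{Running Time}
On acyclic models, Theorem~\ref{main} estimates $J^*$ in time $\delta^{-1/2}\poly$.
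Theorem~\ref{t5} shows that a smaller exponent would beat exhaustive search for circuits of unrestricted depth.
To our knowledge, no such satisfiability algorithm is known.

\begin{thm}\label{t5}
Let $0<\eta<1/2$.
Suppose that a number in $[J^*,(1+\delta)J^*]$ can be computed for acyclic models in time $\delta^{-1/2+\eta}L^{O(1)}$.
Then satisfiability of a Boolean circuit $F$ with $n$ inputs can be decided in time $2^{(1-2\eta)n}|F|^{O(1)}$.
\end{thm}

\subsection{Output Size}
Theorem~\ref{t6} needs no hypothesis.
It shows that the running time in Theorem~\ref{main} is optimal, up to the factor $\poly$, among algorithms that list the table of a controller.

\begin{thm}\label{t6}
There is a constant $K_0$ with the following property.
For every power of two $\delta\le1/K_0$ and every $H\ge K_0\log(1/\delta)$, there is an instance with $L\le\log^{K_0}(1/\delta)$ in which all policies have horizon at most $H$, and every controller with $J\le(1+\delta)J^*$ has at least
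\[
\frac{\min\{\sqrt{H/\delta},\,1/\delta\}}{K_0\log^4(1/\delta)}
\]
memory values.
\end{thm}

\section{Conclusion\label{s5}}
First, we replaced the double limit for the conditional cost by one sweep over an adaptive grid.
Second, we turned the grid solution into a controller that meets the failure constraint exactly.
Third, we showed that the accuracy exponent for polynomial horizons is $1/2$, unless exhaustive search for circuit satisfiability can be beaten exponentially.
Finally, we showed that the time to produce a controller is optimal in both the horizon and the accuracy.
One case remains open.
If only the value is wanted and the horizon is unrestricted, our bounds leave the exponent between $1/2$ and $1$.

\appendix
\section{Proofs of Theorems~\ref{t1} and~\ref{t2}\label{aA}}
\subsection{Proof of Theorem~\ref{t1}}
The grid equations are the Bellman equations of a finite MDP on $S\times\{\theta_1,\dots,\theta_k\}$.
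In this MDP, an argument $\theta_j-g>\theta_0$ is rounded at random to a neighbouring grid point, preserving its mean.
The process stops at a leaf or at an argument $\theta\le\theta_0$, with payoff $\ell_x(\theta)$.
Every policy stops in expected time at most $\Lambda$.
Hence the solution is unique and is the limit of value iteration (\cite{BT}, Chapter~2).
The function $U'$ in (b) solves the same equations after each one stage reward is changed by at most $\omega$.
This proves (b).

For (a), we first check that $T\ell=\ell$ on piece $0$.
The line $Q_u\ell$ is the payoff of playing $u$ and then following $\pi^-$, so its slope is at least $p_x^-$.
If the slopes are equal, then $Q_u\ell\le\ell_x$ by (K1), with equality for the action of $\pi^-$.
Otherwise, for $\theta\le-\Theta\le-\Gamma^2$,
\[
Q_u\ell\le\theta(p_x^-+1/\Gamma)\le\theta p_x^--\Gamma\le\ell_x(\theta).
\]

Start value iteration at $\ell$.
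Each iteration applies $T$ and then interpolates linearly between grid points.
Both operations preserve convexity, slopes in $[0,1]$, and nonpositivity for $\theta\le0$.
So $U$ has these properties.
Since $U$ interpolates the convex function $TU$, we have $U\ge TU$.

If the grid ends below $0$, append the point $0$, which changes no earlier piece.
Convexity gives $-c_{s,j}\le U(s,0)\le0$.
Continuity gives
\begin{equation}
c_{s,j}-c_{s,j-1}=\theta_{j-1}(\beta_{s,j}-\beta_{s,j-1}),\label{cont}
\end{equation}
so $c_{s,j}\le\Gamma+\Theta\le2\Theta$.

For (c), fix $|\theta|\le\Theta$.
Suppose that a policy is switched to $\pi^-$ at a stopping time, in state $x$ and with total cost $r$.
Let $P'\ge p_x^-$ be its conditional success probability without the switch.
The conditional loss of payoff is at most $(\theta-r)(P'-p_x^-)+c_x^-\le2\Theta P'$.
So the total loss is at most
\begin{equation}
2\Theta\Pr(\text{the switching time is reached and the unswitched policy succeeds}).\label{sw}
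\end{equation}

Since $U\ge TU$, the process $U(s_t,\theta-r_t)$ is a supermartingale up to time $\hat\tau$ under any policy.
Its absolute value is at most $3\Theta+\Gamma\hat\tau$, which is integrable.
Therefore $U(s_0,\theta)$ is at least the payoff of any policy that switches to $\pi^-$ when the clock reaches $B$.

Let $H<\infty$, and let $n$ be the number of clock ticks in the first $\tau$ steps of $\pi$.
Since $1+\lambda\le2^{1/H}$,
\[
E[2^n;\tau<\infty]\le E[(1+\lambda)^\tau;\tau<\infty]\le2 .
\]
So (\ref{sw}) is at most $2\Theta\cdot2^{1-B}=\xi$.

Let $H=\infty$, and put $R=2\Theta\Gamma/\xi$.
First switch $\pi$ to $\pi^-$ when the total cost reaches $R$.
By (\ref{sw}) and Markov's inequality, this loses at most $2\Theta C(\pi)/R\le\xi$.
By (K2), some best policy with this switching rule is a deterministic function of $(x_t,r_t)$.
Its run has at most $R+1$ phases, one for each total below $R$ and one after the switch.
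In each phase it is stationary on $\mathcal X$.
While success remains possible, the phase or the episode ends within $N_X$ steps with probability at least $p_{\min}^{N_X}$.
Hence $E[\tau;\tau<\infty]\le(R+1)\Gamma\le2R\Gamma$.
The probability that this policy succeeds after at least one tick is at most $2R\Gamma\lambda$.
By (\ref{sw}), adding the clock loses at most $4\Theta R\Gamma\lambda=\xi$.
This proves (c). \qed

\subsection{Proof of Theorem~\ref{t2}}
Let $h_*=\kappa\xi/4$ and $\mathcal D=\{0\}\cup\{\pm2^i: h_*\le2^i\le\Theta\}$.
The grid will contain $\mathcal D$.
Suppose that $\theta_0,\dots,\theta_{j-1}$ have been chosen.
Let $\bar h$ be the distance from $\theta_{j-1}$ to the next point of $\mathcal D$.
For a trial point $\theta_j=\theta_{j-1}+h$ with $0<h\le\bar h$, define from the exact grid solution
\[
\rho(h)=\max_{s\in S}\frac{h(\beta_{s,j}-\beta_{s,j-1})}{\kappa(\xi+\min\{c_{s,j-1},c_{s,j}\})}.
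\]
Then $\rho(h)\le1/4$ for $h\le h_*$.

We first show that $\rho$ is Lipschitz on $[h_*,\bar h]$.
Let $h_*\le h<h'\le\bar h$.
Extend the last piece of the solution $U$ for $h$ up to $\theta_{j-1}+h'$.
Both $U$ and $TU$ have slopes in $[0,1]$, so the residual at the new point is at most $h'-h$.
By Theorem~\ref{t1}(b), the slopes $\beta_{s,j}$ for $h$ and $h'$ differ by at most $\Lambda(h'-h)/h_*$.
By (\ref{cont}), the numbers $c_{s,j}$ differ by at most $\Theta$ times this.
The denominators in $\rho$ are at least $\kappa\xi$, so $\rho$ has a Lipschitz constant $2^{\poly}$ that does not depend on $j$.
Fix a power of two $\sigma\in[2^{-\poly},h_*]$ such that a change of $\sigma$ in $h$ changes $\rho$ by at most $1/8$.
All grid points will be multiples of $\sigma$.

Given the stored earlier values, we compute the values at a trial point by a linear program.
It minimizes $\sum_sU(s,\theta_j)$ subject to $U(s,\theta_j)\ge(Q_uU)(s,\theta_j)$ for all $s$ and $u$.
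The pieces that contain the arguments $\theta_j-g$ are found by binary search.
We round the solution to multiples of a number $\omega=2^{-\poly}$.
All residuals are then at most $2\omega$.
By Theorem~\ref{t1}(b), the stored values are within $2\Lambda\omega$ of the exact grid solution, and the slopes are within $4\Lambda\omega/\sigma$.
Thus one trial takes time $\poly$.
A suitable $\omega$ gives the prescribed accuracy and an estimate $\tilde\rho$ with $|\tilde\rho-\rho|\le1/8$.

If $\tilde\rho(\bar h)\le3/4$, take $h_j=\bar h$.
Otherwise $\bar h>h_*$, and bisection finds a multiple $h_j\ge h_*$ of $\sigma$ with $\tilde\rho(h_j)\le3/4<\tilde\rho(h_j+\sigma)$.
This does not require monotonicity.
In both cases (\ref{tol}) holds, and in the second case $\rho(h_j)\ge1/2$.

It remains to count the pieces.
The first case occurs at most $|\mathcal D|$ times.
Each piece of the second case lies in an interval $\pm[2^i,2^{i+1}]$ with endpoints in $\mathcal D$.
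So the numbers $a_j=h_j/|\theta_{j-1}|$ of these pieces sum to at most $|\mathcal D|$.
Put
\[
y_j=\sum_{s\in S}\bigl|\ln(\xi+c_{s,j})-\ln(\xi+c_{s,j-1})\bigr|.
\]
By (\ref{cont}), $c_{s,j}$ first decreases and then increases in $j$.
Hence $\sum_jy_j\le Y:=2|S|\ln(3\Theta/\xi)$.
From $\rho(h_j)\ge1/2$ and (\ref{cont}), we get $a_j(e^{y_j}-1)\ge\kappa/2$.
At most $Y$ pieces have $y_j>1$, and the others have $a_jy_j\ge\kappa/4$.
The Cauchy--Schwarz inequality gives
\[
k\le|\mathcal D|+Y+2\sqrt{|\mathcal D|Y/\kappa}\le\kappa^{-1/2}\poly .
\]
Each piece needs $\poly$ trials, which proves the time bound. \qed

\section{Proof of Theorem~\ref{t3}\label{aB}}
Suppose that $u_{s,j}$ is played at $s$, and let $j'$ be the index of the piece that contains $\theta_j-g$.
Define
\[
b_{s,j}=E[\beta_{s',j'}],\qquad d_{s,j}=E[g\beta_{s',j'}+c_{s',j'}].
\]
Then $(b_{s,0},d_{s,0})=(\beta_{s,0},c_{s,0})$.
Let $\zeta=\xi/(48\Gamma\Lambda^2)$.
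We omit the subscript $s$ in the next lemma.

\begin{lem}\label{l1}
For each $s\in S$ and $1\le j\le k$, we can compute in time $\poly$ a number $\mu\in[0,1]$ such that
\begin{align}
&|\mu b_{j-1}+(1-\mu)b_j-\beta_j|\le\zeta,\label{c1}\\
&\mu(1-\kappa)(d_{j-1}+\xi)+(1-\mu)(d_j+\xi)\le c_j+\xi+\zeta.\label{c2}
\end{align}
\end{lem}
\begin{proof}
Let the values $Q_uU$ at the grid points be computed to within $\omega$, and put $\beta_{k+1}=1$.
By convexity, the line $\theta b_j-d_j$ lies below $Q_{u_j}U\le U$.
At $\theta_j$ it equals $Q_{u_j}U$, which is at least $U(\theta_j)-2\omega$.
Evaluating it at the neighbouring grid points shows that $b_j$ is within $2\omega/\sigma$ of $[\beta_j,\beta_{j+1}]$.
At the two ends of the grid we use $b_0=\beta_0$ and $b_k\le1$.
Let $b_j^*$ be the nearest point of this interval, and put $d_j^*=\theta_jb_j^*-U(\theta_j)$.
Then $|d_j-d_j^*|\le2\omega+2\Theta\omega/\sigma$.

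Since $b^*_{j-1}\le\beta_j\le b_j^*$, some $\mu\in[0,1]$ satisfies $\mu b^*_{j-1}+(1-\mu)b_j^*=\beta_j$.
We have
\[
d^*_{j-1}=c_j+\theta_{j-1}(b^*_{j-1}-\beta_j),\qquad d^*_j=c_j+\theta_j(b^*_j-\beta_j).
\]
By (\ref{cont}), $d^*_{j-1}$ lies between $c_{j-1}$ and $c_j$.
Therefore (\ref{tol}) gives
\[
\mu d^*_{j-1}+(1-\mu)d_j^*-c_j=\mu h_j(\beta_j-b^*_{j-1})\le\mu h_j(\beta_j-\beta_{j-1})\le\mu\kappa(\xi+d^*_{j-1}).
\]
So the starred numbers satisfy (\ref{c1}) and (\ref{c2}) with $0$ in place of $\zeta$.

Choose the accuracy $2^{-\poly}$ so that passing between the starred, exact and computed numbers changes each inequality by at most $\zeta/2$, for all $\mu\in[0,1]$.
The computed inequalities with tolerance $\zeta/2$ then have a solution.
They are linear in the single variable $\mu$, so we can find one.
It satisfies (\ref{c1}) and (\ref{c2}).
\end{proof}

Run $\pi_j$ with these probabilities.
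Let $(\beta(t),c(t))$ be the promise at time $t$, and let $n_t$ be the number of left moves so far.
The promise is exact at a leaf, so
\[
P(\pi_j)=E\beta(\hat\tau),\qquad C(\pi_j)=E[r_{\hat\tau}\beta(\hat\tau)+c(\hat\tau)].
\]
By (\ref{c1}), each step changes the conditional mean of $\beta(t)$ by at most $\zeta$.
Hence $P(\pi_j)\ge\beta_{s_0,j}-\Lambda\zeta\ge\beta_{s_0,j}-\xi$.

Put $W_t=(1-\kappa)^{n_t}(r_t\beta(t)+c(t)+\xi)\ge0$.
Given the choice of $l$, the conditional mean of $r_{t+1}\beta(t+1)+c(t+1)$ is $r_tb_{s,l}+d_{s,l}$.
Since $b_{s,l}\ge0$, Lemma~\ref{l1} shows that, for $t<\hat\tau$,
\[
E[W_{t+1}\mid\text{history}]\le W_t+\zeta(r_t+1).
\]
We have $\sum_{t<\hat\tau}(r_t+1)\le\Gamma\hat\tau^2$.
Fatou's lemma and (\ref{tail}) give $EW_{\hat\tau}\le c_{s_0,j}+2\xi$.

The index never increases, and it decreases at every left move.
Hence $n_{\hat\tau}\le\min\{k,\hat\tau\}$.
If $H=\infty$, then $n_{\hat\tau}\le D$ always.
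If $H<\infty$, then by (\ref{tail}) and the Cauchy--Schwarz inequality, the event $n_{\hat\tau}>D$ contributes at most
\[
E[2\Gamma\hat\tau;\hat\tau>D]\le14\Gamma\Lambda\,2^{-D/(4\Lambda)}\le\xi
\]
to $C(\pi_j)$.
On the event $n_{\hat\tau}\le D$, we have $(1-\kappa)^{-n_{\hat\tau}}\le(1-\delta/8)^{-1}\le1+\delta/4$.
Therefore $C(\pi_j)\le(1+\delta/4)(c_{s_0,j}+2\xi)+\xi$, which proves the theorem. \qed

\section{Proof of Theorem~\ref{main}\label{aC}}
The simple cases were solved exactly in Section~\ref{s24}.
In the remaining case, we apply Theorems~\ref{t2} and~\ref{t3}, and we omit the subscript $s_0$.
Let $\tilde\beta_j$ and $\tilde c_j\ge0$ be computed values within $\xi$ of $\beta_j$ and $c_j$.
For a distribution $\alpha$ on two adjacent indices, a subscript $\alpha$ denotes the average.

Minimize $\tilde c_\alpha/\tilde\beta_\alpha$ subject to $\tilde\beta_\alpha\ge q-2\xi$.
The ratio is monotone on each feasible segment, so there are $O(k)$ candidates.
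Let $\varrho$ be the minimum, with $\varrho=\infty$ if there is no candidate.
If $\varrho>\Gamma$, output $\hat\pi=\pi^+$, which is feasible and has $J\le\Gamma$.
Otherwise, let $\alpha$ be a minimizer.
Let $\hat\pi$ follow $\pi^+$ with probability $\nu=4\Gamma\xi$, and otherwise follow $\pi_j$ with $j$ drawn from $\alpha$.

In the latter case, Theorem~\ref{t3} gives
\[
P(\hat\pi)\ge(1-\nu)(q-4\xi)+\nu(q+1/\Gamma)\ge q .
\]
So $\hat\pi$ is feasible, and $P(\hat\pi)$ and $C(\hat\pi)$ are at least $1/\Gamma$.
Since $\pi^+$ maximizes $P$ and has $C\le\Gamma$, Theorem~\ref{t3} also gives
\[
P(\hat\pi)\ge\tilde\beta_\alpha-2\xi,\qquad C(\hat\pi)\le(1+\delta/4)\tilde c_\alpha+10\Gamma^2\xi .
\]
In both cases, therefore,
\[
J(\hat\pi)\le\hat J:=\frac{(1+\delta/4)(1+2\Gamma\xi)}{1-10\Gamma^3\xi}\min\{\varrho,\Gamma\}.
\]

Let $\pi$ be feasible with horizon at most $H$, and write $P=P(\pi)$ and $C=C(\pi)$.
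We claim that
\begin{equation}
\min\{\varrho,\Gamma\}\le\frac{1+3\Gamma\xi}{1-2\Gamma\xi}\,J(\pi).\label{cmp}
\end{equation}
This is clear if $J(\pi)>\Gamma$, so we may assume that $C\le\Gamma$ and use Theorem~\ref{t1}(c).
Note that $\beta_0=p^-_{x_0}\le P$.

If $P\le\beta_k$, choose $\alpha$ on some $\{j,j+1\}$ with $\beta_\alpha=P$.
Both lines pass through $(\theta_j,U(\theta_j))$, so $c_\alpha=\theta_jP-U(\theta_j)\le C+2\xi$.
If $P>\beta_k$, concentrate $\alpha$ on $k$.
Then
\[
0\le c_k=\Theta\beta_k-U(\Theta)\le\Theta(\beta_k-P)+C+2\xi,
\]
so $c_k\le C+2\xi$ and $P-\beta_k\le2\Gamma/\Theta=\xi$.
In either case, $\tilde\beta_\alpha\ge P-2\xi$ and $\tilde c_\alpha\le C+3\xi$.
Since $P,C\ge1/\Gamma$, this proves (\ref{cmp}).

With $\Gamma^3\xi=\delta/64$, we obtain
\[
\frac{\hat J}{J(\pi)}\le\frac{(1+\delta/4)(1+2\delta/64)(1+3\delta/64)}{(1-10\delta/64)(1-2\delta/64)}\le1+\delta .
\]
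The last inequality holds because the middle expression is convex in $\delta$, equals $1$ at $0$ and is below $2$ at $1$.
The running time is $\kappa^{-1/2}\poly$, and (\ref{kap}) completes the proof. \qed

\section{Proofs of Theorems~\ref{t5} and~\ref{t6}\label{aD}}
Both proofs express a squared error as a conditional cost.
The symbols introduced in this appendix are local to it.

A \emph{target process} has integer parameters $m,N\ge1$.
It begins with an uncontrolled Markov chain, possibly empty, that ends almost surely with a total cost $R_0$ such that $ER_0^2\le N^2$.
It continues with an MDP on layers $0,\dots,m$.
Each transition goes to the next layer and has a cost in $[0,N]$.
Let $R_t$ be the total cost on reaching layer $t$.
The \emph{error} of a policy is $\mathcal E=E(R_m-N)^2$.

\begin{lem}\label{l2}
Let $A=16mN$ and $\epsilon_0=\min\{\epsilon,1/4\}$.
From a target process, we can construct in polynomial time an instance and a number $\chi\in[\epsilon_0/A^2,2\epsilon_0/A^2]$ such that every policy satisfies
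\[
P\ge1-\epsilon_0,\qquad J/A=1+\chi\,\mathcal E/P .
\]
Here, $\mathcal E$ is the error of the corresponding policy in the target process.
The construction adds one initial step and transitions to two absorbing states.
\end{lem}
\begin{proof}
Put $a=1/(2m)$ and $\gamma_t=a(1-a)^{m-t}/(4N)$, so that $1/A\le\gamma_0\le2/A$.
Let
\[
\Phi_t(r)=r/2-\gamma_tr^2-\phi,
\]
where $\phi$ is chosen so that $E\Phi_0(R_0)=0$.
Then $|\phi|\le N$.
For $t<m$ and $0\le c\le N$, define
\begin{align*}
e_{t,c}(r)&=\frac{\Phi_t(r)-(1-a)\Phi_{t+1}(r+c)}{a}
=\Bigl(\frac12+\frac{2\gamma_tc}{a}\Bigr)r+\frac{\gamma_tc^2}{a}-\frac{(1-a)c}{2a}-\phi,\\
e_m(r)&=\Phi_m(r)+\gamma_m(r-N)^2=\frac{1-a}{2}\,r+\gamma_mN^2-\phi .
\end{align*}
Each of these has the form $pr+v$ with $1/4\le p\le1$ and $|v|\le2mN$.

An \emph{exit with line $pr+v$} moves to the terminal state with probability $p$, at the positive cost $A+v/p$.
Otherwise it moves to an absorbing dead-end.
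If it is taken at total cost $r$, it contributes $pr+v$ to $C-AP$.

Keep each transition of cost $c$ from layer $t$ with probability $1-a$.
With probability $a$, replace it by an exit with line $e_{t,c}$.
At layer $m$, use an exit with line $e_m$.
The early exits are independent of the choices of the policy.
Telescoping the identity $\Phi_t(r)=ae_{t,c}(r)+(1-a)\Phi_{t+1}(r+c)$ shows that the total contribution is
\[
E\Phi_0(R_0)+(1-a)^m\gamma_m\mathcal E=\gamma_0\mathcal E .
\]

Finally, add an initial step that enters this process at zero cost with probability $\epsilon_0$, and otherwise reaches the terminal state at cost $A$.
Then $P\ge1-\epsilon_0$ and $C-AP=\epsilon_0\gamma_0\mathcal E$.
Take $\chi=\epsilon_0\gamma_0/A$.
\end{proof}

\subsection{Proof of Theorem~\ref{t5}}
We use the following theorem of \cite{GKR}.
Every language in P has a public-coin interactive proof whose verifier runs in polynomial time and logarithmic space.
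The verifier has read-only access to its input, and it reads its coins and the prover's messages once.
Members are accepted with probability at least $2/3$ for some prover.
Non-members are accepted with probability at most $1/3$ for every prover.

Apply this to the language $\{(F,y):F(y)=1\}$, and fix $F$.
After padding, the verifier makes exactly $m_0=|F|^{O(1)}$ steps and has $|F|^{O(1)}$ configurations.
Each step tosses a coin, which may be ignored, or reads a bit from the prover, or queries a bit $y_i$.
Let $N=2^{n+1}-2$ and $R_0=0$, and consider this target process.
\begin{enumerate}
\item For $i=1,\dots,n$, the policy picks a bit $y_i$ and pays $2^iy_i$. The state does not record $y$.
\item The state simulates the verifier. The policy supplies the prover's bits and also answers the queries.
After each step, with probability $a_0=1/(2m_0)$, the simulation is interrupted and stage~3 begins.
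If that step was a query, the state records its index and the answer.
If the simulation is never interrupted and rejects, a cost $1$ is paid with probability $a_0$.
In every case, the process continues with stage~3.
\item For $i=1,\dots,n$, the policy picks a bit $z_i$ and pays $2^i(1-z_i)$.
If an answer for index $i$ was recorded, $z_i$ is forced to equal it.
\end{enumerate}
Pad all runs to a common length $m=|F|^{O(1)}$ with free steps.
The process has size $|F|^{O(1)}$.
The difference $R_m-N$ equals $\sum_i2^i(y_i-z_i)$, plus $1$ if the cost in stage~2 was paid.
Put $p_*=a_0(1-a_0)^{m_0}\ge1/(4m_0)$.

Suppose that $F$ is satisfiable.
Choose a satisfying $y$, answer truthfully, follow the honest prover and choose $z=y$.
This gives $\mathcal E\le p_*/3$.

Suppose that $F$ is unsatisfiable.
Fix a policy and its private randomness, which fixes $y$.
Consider the simulation without interruptions.
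While its answers are true, the policy acts as a prover on the input $(F,y)$.
So with probability at least $2/3$, the run contains a false answer or rejects.
If it contains a false answer, the interruption occurs just after the first one with probability at least $p_*$, and then $z\ne y$.
If it rejects, the cost $1$ is paid with probability $p_*$, and then $R_m-N$ is odd.
Hence $\mathcal E\ge2p_*/3$.

Lemma~\ref{l2} now gives an acyclic instance with
\[
J^*/A\le1+\tfrac49\chi p_*\quad(F\text{ satisfiable}),\qquad J^*/A\ge1+\tfrac23\chi p_*\quad(F\text{ unsatisfiable}).
\]
The accuracy $\delta=\chi p_*/10$ separates these cases.
Since $1/\delta\le4^n|F|^{O(1)}$ and $L\le|F|^{O(1)}$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{t6}}
Let $G=256/\delta=2^b$ and
\[
h=\Bigl\lfloor\min\Bigl\{\frac{H}{K_1b},\ \frac1{K_1\delta b^4}\Bigr\}\Bigr\rfloor,
\]
where $K_1$ is a large constant.
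We choose $K_0$ after $K_1$, large enough that $h\ge2$.

The uncontrolled chain starts at a hub.
With probability $1/h$, it ends.
Otherwise, it pays a uniform element of $\{0,\dots,G-1\}$ by $b$ coin tosses and returns to the hub.
The number $n$ of rounds satisfies $\Pr(n\ge i)=(1-1/h)^i$ and $En^2\le2h^2$.
Let $N=2^m-1$ be the least number of this form with $N\ge2Ghb$.
Then $ER_0^2\le N^2$ and $m=O(b)$.
In the $m$ layers, the policy chooses bit by bit an integer $y\in[0,N]$ and pays $N-y$.
Thus $\mathcal E=E(R_0-y)^2$.

Apply Lemma~\ref{l2}.
The instance has length $b^{O(1)}$.
A successful episode has $O(b(n+1))$ steps and $P\ge3/4$.
So every policy has horizon $O(hb)$, which is at most $H$ for large $K_1$.

The choice $y=\min\{R_0,N\}$ has error at most $G^2E(n-hb)_+^2\le2G^2h^2e^{-b}\le\delta N^2$.
Hence $J^*\le(1+\delta)A$.
A controller with $J\le(1+\delta)J^*$ therefore has $\chi\mathcal E\le3\delta$.
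Since $A=O(Ghb^2)$, this gives
\begin{equation}
\mathcal E/G^2\le K_2\,\delta h^2b^4,\label{up}
\end{equation}
where $K_2$ depends only on $\epsilon$.
Let the controller have $K$ memory values.
We may assume that $K\le1/\delta$.

Let $R=R_0/G$, and let $I$ be the memory at the last visit to the hub.
Let $X$ be independent and uniform on $\{0,1/G,\dots,1-1/G\}$.
Let $I'$ be the memory that results from $I$ after one more round of cost $GX$.
Since the number of rounds is geometric, every function $\varphi\ge0$ satisfies
\begin{equation}
E\varphi(R,I)\ge(1-1/h)\,E\varphi(R+X,I').\label{st}
\end{equation}

Put $\psi(I)=E[R\mid I]$, $v=E(R-\psi(I))^2$, $\Delta=\psi(I)+X-\psi(I')$ and $d=(E\Delta^2)^{1/2}$.
The answer $y$ is independent of $R$ given $I$, so $\mathcal E/G^2\ge v$.
Also, $R-\psi(I)$ has mean zero given $(I,X,I')$.
So (\ref{st}) with $\varphi(r,i)=(r-\psi(i))^2$ gives $v\ge(1-1/h)(v+d^2)$.
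Therefore,
\begin{equation}
\mathcal E/G^2\ge(h-1)d^2.\label{low}
\end{equation}

Let $n_0=\max\{1,64K/(h-1)\}$.
We show that $d\ge1/(16n_0)$, and for this we may assume that $d\le1/16$.
Let $\Psi$ be the range of $\psi$, which has at most $K$ points.
Call a real number $z$ \emph{crowded} if $[z-1,z+2]$ contains more than $n_0$ points of $\Psi$.
Let $Z$ be the set of reals that are within distance $2$ of more than $n_0$ points of $\Psi$.
Its measure is $|Z|\le4K/n_0\le h/16$, and it contains $[z,z+1]$ for every crowded $z$.

The function $V(z)=|Z\cap(-\infty,z]|$ is nondecreasing and $1$-Lipschitz.
By (\ref{st}), $E[V(\psi(I'))-V(\psi(I))]\le|Z|/h\le1/16$.
Since $EX\ge1/4$,
\[
\tfrac14\Pr(\psi(I)\text{ is crowded})\le E[V(\psi(I)+X)-V(\psi(I))]\le\tfrac1{16}+d\le\tfrac18 .
\]
So $\psi(I)$ is not crowded with probability at least $1/2$.
Given such a value, $\psi(I)+X$ is within $1/(8n_0)$ of $\Psi$ with probability at most $n_0(1/(4n_0)+1/G)\le1/2$, because $n_0\le64/\delta=G/4$.
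Hence $|\Delta|\ge1/(8n_0)$ with probability at least $1/4$, and $d\ge1/(16n_0)$.

Combining this with (\ref{up}) and (\ref{low}) gives $n_0^2\ge1/(512K_2\delta hb^4)$.
This exceeds $1$ when $K_1>512K_2$.
Thus $n_0=64K/(h-1)$, and
\[
K=\Omega\Bigl(\frac{\sqrt{h/\delta}}{b^2}\Bigr)=\Omega\Bigl(\frac{\min\{\sqrt{H/\delta},\,1/\delta\}}{b^4}\Bigr).
\]
This proves the theorem. \qed

\end{document}
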